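# Optimal Multiple Module Design – A Short Proof of Descent for Basic or Nondegenerate Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiple modular design asks for a few standard modules that cover given demands at least cost. The Extended Simplex-like Method of Zhu, Birge and Zhang rests on a descent theorem: the sign of a Lagrange multiplier tells which small feasible change of a forest-basis entry lowers the cost. We give a short proof in which one averaging identity replaces their induction and gradient computations. The proof covers the multipliers supported on the basis, which are the ones their algorithm uses, provided the basis determines all nearby matrices of the same rank. It also covers every multiplier satisfying the nondegeneracy condition used in their proof. Their printed statement omits this condition, and we show that it is false for arbitrary multipliers. We also give a one-paragraph proof of their theorem on tight constraints in the rank-constrained problem.

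## 1. Introduction

A manufacturer that assembles its products from a few standard modules saves design effort, but supplies some parts that customers did not order. The multiple modular design (MMD) problem is to choose the modules, and their combination for each customer, so that this waste is smallest. In matrix terms, a demand matrix must be covered entrywise by a product of two nonnegative matrices with a given inner dimension $p$.

Evans formulated the problem for one module [4] and for several [5]. Shaftel and Thompson [8] solved the one-module case by a simplex-like algorithm in which dual variables indicate which constraints should be tight.

Zhu, Birge and Zhang [11] extend this algorithm to $p$ modules. They maintain a *forest-basis*, a smallest set of entries that determines a matrix of rank $p$. Their main result, Theorem 4, justifies each step: the cost falls when a basic entry makes a small feasible move against the sign of its multiplier. They obtain the multipliers by an induction on the size of the matrix and a gradient computation for two classes of nonbasic entries. They then expand the objective and the constraints along a path of solutions. However, they assume that this path is differentiable and keeps the tight inequalities tight. We know of no other proof for $p>1$.

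The same linear algebra appears in matrix completion. Singer and Cucuringu [10] and Király, Theran and Tomioka [7] relate completability to the rank of a Jacobian. Their criteria concern generic matrices, and the iterates of an algorithm need not be generic. Shapiro, Xie and Zhang [9] derive local uniqueness of a completion from a tangent-space condition. The descent theorem needs an implication in the opposite direction.

In this paper we obtain that implication from the identity
$$(X+\varepsilon U)(Y+\varepsilon V)-(X-\varepsilon U)(Y-\varepsilon V)=2\varepsilon\,(UY+XV). \tag{1.1}$$
The device is the averaging method of rigidity theory (see Connelly and Whiteley [3]). It also gives the short proof of Wang's theorem on quadratic polynomial maps (see [1]). Our contribution is to apply it to forest-bases, where it yields both the multipliers and the differentiable path. The remaining step is the usual sensitivity calculation [6, 11], which takes one line. We use only linear algebra and calculus, including the implicit function theorem, and no result of [11].

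Theorem 4 of [11] cannot be proved word for word, because it fails for arbitrary multipliers (Section 7). We prove it for every multiplier satisfying the assumption made in its original proof. For the multipliers used by the algorithm, we remove that assumption. Section 3 treats the structural result behind the method, Theorem 3 of [11], and is independent of the main proof in Section 4.

## 2. Problem Formulation

We use the following notation.

- $R\ge0$ is the $m\times n$ demand matrix, scaled to absorb the unit costs.
- $p$ is the number of modules, with $1\le p\le\operatorname{rank}R$.
- $X$ is the $m\times p$ matrix of module contents.
- $Y$ is the $p\times n$ matrix of module usage.
- $J$ is the $m\times n$ matrix of ones.
- $\langle A,C\rangle=\sum_{ij}a_{ij}c_{ij}$, and $f(Z)=\langle J,Z\rangle$ is the cost of $Z$.
- $Z_B$ is the vector of entries of $Z$ in a set $B$ of cells.

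The design problem and its rank-constrained version are
$$\text{(TP)}\qquad \text{Minimize } f(XY)\quad\text{subject to}\quad XY\ge R,\ \ X\ge0,\ \ Y\ge0,$$
$$\text{(TPP)}\qquad \text{Minimize } f(Z)\quad\text{subject to}\quad Z\ge R,\ \ \operatorname{rank}Z=p.$$
A cell $(i,j)$ of $Z\ge R$ is *tight* if $z_{ij}=r_{ij}$.

Theorem 2 of [11] asserts that the two problems are equivalent. This can fail, as Section 5 shows, and we do not use it.

## 3. Structural Analysis

**Theorem 1** (Theorem 3 of [11]). *For $1\le p\le \operatorname{rank}R$, Problem (TPP) has an optimal solution with at least $p$ tight cells in every row and every column.*

*Proof:* The minimizers of $f$ on $\{Z\ge R:\operatorname{rank}Z\le p\}$ form a nonempty compact set. Choose a minimizer $Z$ with $\langle Z,Z\rangle$ largest. If $\operatorname{rank}Z<p$, then $Z\ne R$, and lowering one slack entry reduces $f$ while keeping the rank at most $p$. Hence $Z$ has rank $p$ and solves (TPP). Suppose row $i$ has fewer than $p$ tight cells. Then some nonzero vector $v$ in the row space of $Z$ vanishes at all of them. For small $\varepsilon>0$, adding $\pm\varepsilon v$ to row $i$ gives two matrices $Z_\pm\ge R$ of rank at most $p$, with average $Z$. Both are minimizers because $f$ is linear. One has a larger sum of squares than $Z$, a contradiction. The same argument applies to the columns of the same $Z$. ◇

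The bound on $p$ loses nothing. If $\operatorname{rank}R<p\le\min(m,n)$, raise the entries of $R$ one at a time to reach a nearby matrix of full rank. Some intermediate matrix has rank $p$. Thus the infimum of (TPP) is $f(R)$, and there is no optimal solution.

## 4. Algorithm

We first define forest-bases and their multipliers, and then prove the descent theorem. Say that a set $B$ of cells *determines* a rank $p$ matrix if no other matrix of rank at most $p$ agrees with it on $B$.

**Definition 1** *A forest-basis at a rank $p$ matrix $Z$ is a set of cells, of minimum size, that determines every rank $p$ matrix in some neighborhood of $Z$.*

This is Definition 1 of [11] with the range of the given values made explicit. Section 7 compares the two.

**Definition 2** *Given $Z\ge R$, a set $B$ of cells and $(s,t)\in B$, the restricted problem FBP$(\delta)$ is*
$$\begin{aligned}
\varphi(\delta)=\min\ & f(XY)\\
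\text{subject to }\ & (XY)_B=Z_B+\delta e_{st},\\
& (XY)_{ij}\ge r_{ij}\quad\text{for }(i,j)\notin B,\\
& X\ge0,\ \ Y\ge0,
\end{aligned}$$
*where $e_{st}$ is the unit vector of the cell $(s,t)$. A change $\delta$ is admissible if $z_{st}+\delta\ge r_{st}$ and FBP$(\delta)$ is feasible.*

A *multiplier* at a solution $(X,Y)$ of FBP$(0)$ is a solution $(\Lambda,S,T)$ of the KKT system
$$(J-\Lambda)Y^{\top}=S,\qquad X^{\top}(J-\Lambda)=T, \tag{4.1}$$
$$S\ge0,\quad T\ge0,\quad \langle S,X\rangle=\langle T,Y\rangle=0, \tag{4.2}$$
$$\lambda_{ij}\ge0,\quad \lambda_{ij}\big((XY)_{ij}-r_{ij}\big)=0\quad\text{for }(i,j)\notin B. \tag{4.3}$$
Equation (4.1) says exactly that, for all $U$ and $V$ of the same shapes as $X$ and $Y$,
$$f(UY+XV)=\langle\Lambda,UY+XV\rangle+\langle S,U\rangle+\langle T,V\rangle. \tag{4.4}$$

Two kinds of multipliers occur in [11]. Let $\Omega$ be an interval of admissible changes that has positive length and contains $0$, possibly as an endpoint.

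- A multiplier is *basic* if $S=0$, $T=0$ and $\Lambda$ vanishes off $B$. These are the multipliers constructed in Lemma 6 of [11] and used in its computations.
- A multiplier is *nondegenerate* if, for small $\delta\in\Omega$, there is a path of optimal solutions of FBP$(\delta)$ through $(X,Y)$, differentiable at $0$, on which every inequality with a nonzero multiplier stays tight. The proof in [11] assumes this in its equations (4.19)–(4.21) and in the expansion following its equation (4.24).

**Lemma 1** *Let $B$ be a forest-basis at $Z=XY$, and let $L$ be the space of all matrices $UY+XV$. Then $D\mapsto D_B$ is a bijection from $L$ to $\mathbb R^B$.*

*Proof:* Suppose $D=UY+XV$ vanishes on $B$. For small $\varepsilon>0$, the two products in (1.1) are rank $p$ matrices near $Z$ that agree on $B$. They are therefore equal, and $D=0$. So the map is injective, and it remains to show $|B|\le\dim L$.

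In bases where $X=\binom{I}{0}$ and $Y=(I\ \ 0)$, the space $L$ consists of the matrices supported on the union of the first $p$ rows and the first $p$ columns. Hence $\dim L=p(m+n-p)$. The $p$ rows and $p$ columns through a nonsingular $p\times p$ block of $Z$ contain this same number of cells. They determine every nearby rank $p$ matrix, because for nonsingular $A$ of order $p$, the matrix $\left(\begin{smallmatrix}A&P\\Q&N\end{smallmatrix}\right)$ has rank at most $p$ only if $N=QA^{-1}P$. Since $B$ has minimum size, $|B|\le\dim L$. ◇

**Theorem 2** (Lemma 6 and corrected Theorem 4 of [11]). *Let $B$ be a forest-basis at $Z\ge R$, let $(s,t)\in B$, and let $(X,Y)$ solve FBP$(0)$. There is exactly one basic multiplier. For this multiplier, and for every nondegenerate multiplier,*
$$\varphi(\delta)=\varphi(0)+\lambda_{st}\,\delta+o(\delta)\qquad(\delta\to0,\ \delta\in\Omega). \tag{4.5}$$
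*Hence, for sufficiently small changes in $\Omega$:*

*(a) if $\lambda_{st}<0$, increasing $z_{st}$ strictly decreases the objective value;*

*(b) if $\lambda_{st}>0$, decreasing $z_{st}$ strictly decreases the objective value.*

*For nondegenerate multipliers, (4.5), (a) and (b) hold even if $B$ is an arbitrary set of cells.*

*Proof:* Since $B$ determines $Z$, we have $XY=Z$. By Lemma 1, the linear function $f$ on $L$ has a unique expression $f(D)=\sum_{(i,j)\in B}\lambda_{ij}d_{ij}$. By (4.4), this is the existence and uniqueness of the basic multiplier.

Lemma 1 also says that the map $(X,Y)\mapsto(XY)_B$ has a surjective derivative at the given point. The implicit function theorem therefore gives a smooth path of real matrices $(X(\delta),Y(\delta))$ through $(X,Y)$ with
$$(X(\delta)Y(\delta))_B=Z_B+\delta e_{st}.$$
For small $\delta$, the set $B$ determines $X(\delta)Y(\delta)$, so every feasible solution of FBP$(\delta)$ has this product. Thus $\varphi(\delta)=f(X(\delta)Y(\delta))$ for small $\delta\in\Omega$, whatever the signs of the entries of $X(\delta)$ and $Y(\delta)$.

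Use this path for the basic multiplier. For a nondegenerate multiplier, use the path in its definition, which needs no assumption on $B$. Let $(U,V)$ be the velocity of the path at $0$, and put $D=UY+XV$. Then $D_B=e_{st}$, and (4.4) gives
$$\varphi'(0)=f(D)=\lambda_{st}+\sum_{(i,j)\notin B}\lambda_{ij}d_{ij}+\langle S,U\rangle+\langle T,V\rangle .$$
Each summand after $\lambda_{st}$ is the multiplier of an inequality times the derivative of its slack. Either that multiplier is zero or the slack stays zero. Hence $\varphi'(0)=\lambda_{st}$, which is (4.5). ◇

In [11] the objective is also evaluated as the sum of the entries of the rank $p$ completion, whether or not it has nonnegative factors. That sum is $f(X(\delta)Y(\delta))$, so the proof covers this reading too.

A step of the Extended Simplex-like Method is now justified as follows. Compute the basic multiplier. If $\lambda_{ij}\ge0$ and $\lambda_{ij}(z_{ij}-r_{ij})=0$ throughout $B$, then $(X,Y)$ satisfies the KKT conditions of (TP). Otherwise some basic cell has a negative multiplier, or is slack and has a positive multiplier. If small moves of that cell in the indicated direction are admissible, they strictly lower the cost. We make no claim about blocked steps or finite termination.

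## 5. Numerical Examples

**Example 1.** We check Theorem 2 on the last iterate computed in [11] for the example of Evans [4]. Here $p=2$ and
$$R=\begin{bmatrix}15&23&44\\13&13&0\\15&17&35\\34&12&22\end{bmatrix}.$$
The basis contains all cells except $(2,3)$ and $(3,2)$, and every basic cell is tight. Rows 1 and 4 are independent and orthogonal to $(11,-583,301)$. Every row of the completion is therefore orthogonal to this vector, so
$$z_{23}=\frac{583z_{22}-11z_{21}}{301},\qquad z_{32}=\frac{11z_{31}+301z_{33}}{583}.$$
The derivatives of the cost with respect to $z_{21},z_{22},z_{31},z_{33}$ are
$$1-\tfrac{11}{301}\approx0.9635,\quad 1+\tfrac{583}{301}\approx2.9369,\quad 1+\tfrac{11}{583}\approx1.0189,\quad 1+\tfrac{301}{583}\approx1.5163.$$
They agree with the multipliers reported in [11].

**Example 2.** Theorem 1 is stated for (TPP), as in [11], and it does not extend to (TP). We use a weighted form of the standard example separating rank from nonnegative rank (see [2]). Let $p=3$, $a\in\{1,2\}$ and
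$$R=\begin{bmatrix}200&200&0&0\\0&200&200&0\\0&0&200&200\\1&0&0&a\end{bmatrix}.$$
Replacing the last row by $(1,1,a,a)$, a nonnegative combination of rows 1 and 3, gives a feasible product for (TP) of cost at most $f(R)+3$. Let $Z=XY$ be any feasible product within this cost, so that $R\le Z\le R+3J$.

For each of the cells $(1,2),(2,3),(3,4),(4,1)$, some module $k$ has $x_{ik}y_{kj}\ge r_{ij}/3$. Two of these cells, say $(i,j)$ and $(i',j')$, share a module. Then
$$z_{ij'}z_{i'j}\ge r_{ij}r_{i'j'}/9 .$$
For two of the first three cells, the left side is at most $3\cdot203<200^2/9$. For $(4,1)$ paired with $(2,3)$ or $(3,4)$, it is at most $15<200/9$. So the pair is $(1,2),(4,1)$, and $z_{42}\ge200/(9\cdot203)>0.1$. The cells $(3,3),(2,2),(1,1),(4,4)$ give $z_{43}>0.1$ in the same way.

Thus row 4 has at most two tight cells at any optimum of (TP). This includes the case $a=2$, where $p<\operatorname{rank}R=4$. For $a=1$ the rank of $R$ is 3, so (TPP) has value $f(R)$, while (TP) has value at least $f(R)+0.2$.

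## 6. Conclusion

Because the constraints of MMD are bilinear, unique completion near a matrix forces the linearized completion problem to have a unique solution. This gives the basic multiplier at a forest-basis and identifies it with the derivative of the cost along admissible changes. A rule for blocked steps that guarantees convergence to a KKT point is a natural subject for further work.

## 7. Appendix: Degeneracy and the Hypotheses of Theorem 2

**The definition of a forest-basis.** Definition 1 of [11] requires a unique completion but does not say for which values. It cannot mean all values: if an omitted cell holds the only nonzero entry of its row and of its column, that entry can be rescaled without changing the rank. We require uniqueness only near the current matrix, where the algorithm varies the values.

The bases used in the proof of Lemma 6 of [11] meet this requirement. They have $p(m+n-p)$ cells, which is the minimum by Lemma 1. Each remaining entry is found in turn from a vanishing minor of order $p+1$ in which its cofactor is nonzero, and these cofactors stay nonzero nearby. When a cofactor vanishes (Case 2 in Lemma 4 of [11]), the completion need not be unique. The last sentence of Theorem 2 still applies in that case.

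It makes no difference whether uniqueness is required among matrices of rank exactly $p$ or at most $p$. Suppose a completion of lower rank exists, and change it into the rank $p$ completion one entry at a time. The step at which the rank first reaches $p$ can be varied slightly, which gives infinitely many completions of rank $p$.

**Arbitrary multipliers.** The printed Theorem 4 of [11] allows any solution of (4.1)–(4.3), although the appendix of [11] notes that some nondegeneracy is needed. The following examples show that the unrestricted statement is false, whether the range of changes is one-sided or two-sided. Both have $p<\operatorname{rank}R$.

*A one-sided range.* Let $p=1$ and
$$R=\begin{bmatrix}1/2&1\\1&1\end{bmatrix},\qquad X=Y^{\top}=\begin{bmatrix}1\\1\end{bmatrix},\qquad Z=XY.$$
Let $B$ omit only $(2,2)$, and take $(s,t)=(1,1)$. Since $(2,2)$ is tight, $(\Lambda,S,T)=(J,0,0)$ is a multiplier, and $\lambda_{11}=1>0$. Every $\delta\in[-1/2,0]$ is admissible, but
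$$\varphi(\delta)=3+\delta+\frac1{1+\delta}=4+\frac{\delta^2}{1+\delta}.$$
Decreasing $z_{11}$ raises the cost, contrary to (b).

*A two-sided range.* Let $p=3$, $R=2I_4$ and
$$X=Y^{\top}=\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\\1&1&0\end{bmatrix},\quad
Z=\begin{bmatrix}2&1&1&1\\1&2&1&1\\1&1&2&2\\1&1&2&2\end{bmatrix},\quad
\Lambda=\begin{bmatrix}3&-1&-1&1\\-1&3&-1&1\\-1&-1&3&1\\1&1&1&1\end{bmatrix}.$$
Let $B$ omit only $(4,4)$. This is a forest-basis at $Z=XY$, because the leading $3\times3$ block of $Z$ is nonsingular. Conditions (4.1)–(4.3) hold with $S=T^{\top}=\binom{4I_3}{0}$.

Take $(s,t)=(1,2)$, so that $\lambda_{12}=-1<0$. Adding any $\delta\in[-1,1]$ to $z_{12}$ leaves a matrix that covers $R$ and has two equal rows. It therefore has a nonnegative factorization with three modules. Hence $\delta$ is admissible and $\varphi(\delta)=22+\delta$. Increasing $z_{12}$ raises the cost, contrary to (a).
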